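# Dimension-free global convergence of componentwise damped Newton methods for order concordant equations and complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with the componentwise damping term $\operatorname{diag}(\lambda_iH_i(x))$ used by Du and Gao. We assume that the Jacobian of $H$ is a nonsingular M-matrix with nonnegative row sums, and that the second derivative of each $H_i$ is bounded by $L$ times a quadratic form built from the $i$th row of the Jacobian. We call such maps order concordant. They need not be convex or have symmetric Jacobians. If $H$ has a zero $x^\star$, the damped method with a logarithmic update converges from every starting point, without a line search. If also $H(x_0)\geqslant0$, then

$$1-e^{-L\|x_k-x^\star\|_\infty}\leqslant\bigl(1-e^{-L\|x_0-x^\star\|_\infty}\bigr)^{2^k}.$$

Neither the dimension nor a condition number appears. The resulting linear dependence of the iteration count on $L\|x_0-x^\star\|_\infty$ is optimal, in high dimension, among deterministic methods that evaluate $H$ in a prescribed box. From suitable one-sided starting points, we also obtain global convergence for systems of maxima of order concordant maps and a dimension-free linear rate for the associated complementarity problems. As an application, entropy-regularized stopping stochastic games with temperature $\mu$ and terminal payoffs in $[0,1]$ are solved with $O(1+1/\mu+\log\log(1/\varepsilon))$ linear systems, whatever their size and expected duration.

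**Keywords:** damped Newton method, global convergence, M-matrix, nonsmooth equations, nonlinear complementarity problem, stochastic game

**MSC 2020:** 65H10, 90C33, 91A15

## 1. Introduction

Many equations of optimal control, game theory and network equilibrium obey a maximum principle. They have the form

$$H(x)=0, \tag{1.1}$$

where the Jacobian of $H\colon\mathbb R^n\to\mathbb R^n$ has nonpositive off-diagonal entries and nonnegative row sums. Two nonsmooth versions are also common. The first is the system of finitely many maximum functions

$$\max_{j\in J_i}H_{ij}(x)=0,\quad i=1,\dots,n. \tag{1.2}$$

The second is the implicit obstacle problem

$$\min\{f(x),\,x-M(x)\}=0, \tag{1.3}$$

which for $M=0$ is the nonlinear complementarity problem (NCP)

$$x\geqslant0,\quad f(x)\geqslant0,\quad x^\top f(x)=0.$$

Such systems are often large and badly conditioned. When their components are neither convex nor concave, as in two-player games, Newton's method [16] may cycle [18].

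Du and Gao [10] studied Levenberg-Marquardt methods in which the usual multiple of the identity is replaced by $\operatorname{diag}(\lambda_iH_i(x))$, so that each variable is damped by the residual of its own equation. They showed that accumulation points are stationary for a merit function. Their argument uses only the boundedness of the diagonal term, while their experiments are very sensitive to the $\lambda_i$. This leaves open what componentwise damping can guarantee and how its parameters should be chosen.

We answer these questions for the class of order concordant maps introduced in Section 2. Each such map comes with a constant $L$, which we assume to be known. We add the diagonal term to the Newton equation, as in [6], [9], [19], rather than to the normal equations used in [10]. The iteration is

$$\bigl(H'(x_k)+L\operatorname{diag}|H(x_k)|\bigr)d_k=-H(x_k),\qquad x_{k+1}=x_k+\frac1L\ln(1+Ld_k).$$

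All linear systems are solved exactly. Suppose that a solution $x^\star$ exists and put $R=\|x_0-x^\star\|_\infty$. We prove the following.

1. If $H(x_0)\geqslant0$, the error is at most $\varepsilon$ as soon as $k\geqslant LR/\ln2+\log_2\ln(1+1/(L\varepsilon))$ (Theorem 3.1).
2. From an arbitrary starting point the error never increases. The iteration bound keeps its form, with one additional term that is logarithmic in the conditioning (Theorem 3.2).
3. In high dimension, every deterministic method that evaluates $H$ and its derivatives in a prescribed box needs $\Omega(LR)$ evaluations in the worst case (Theorem 3.3).
4. If every selection of the pieces in (1.2) is order concordant, the same iteration converges from any point with nonnegative residual, and eventually does so quadratically (Theorem 3.4).
5. If $f$ is order concordant, a variant solves the NCP from any feasible point with $O(1+L\|x_0\|_\infty+\ln(\|x_0\|_\infty/\varepsilon))$ linear systems. It also solves (1.3) when $M$ is an order-preserving contraction (Theorem 3.5).

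Several of the ingredients are classical. Monotone convergence of Newton's method for componentwise convex maps is the Newton-Baluev theorem [15, Section 13.3], which gives no global rate. For strongly connected positive polynomial systems, Esparza, Kiefer and Luttenberger [11] obtain one bit per step after a threshold that depends on the dimension and the coefficients. Our exponential change of variables is the Hopf-Cole transformation, and the quadratic form (2.1) is, up to normalization, the carré du champ of a Markov generator [2]. Condition (2.3) is modelled on self-concordance [14] and quasi-self-concordance [1]. The sign and scale of diagonal shifts are also studied in [20], where local quadratic convergence is shown for a shift proportional to $|H_i|$.

The closest dimension-free global bounds that we know concern convex minimization. They have the product form $O(LR\log(1/\varepsilon))$, with their own notions of $L$ and $R$. Doikov [8] obtains such a bound for scalar damping, with $R$ measured in a Euclidean norm. Cohen, Mądry, Tsipras and Vladu [7] obtain it in the maximum norm by approximately solving a box-constrained quadratic program at each step. For linear complementarity problems with a symmetric M-matrix, the interior point method of Vladu [17] takes $\widetilde O(n^{1/3})$ steps. Our results need no potential function, and each step is one linear system. For regularized stochastic games, the bounds known to us grow polynomially with the effective horizon (see [5]). The bound in Example 4.2 for terminal payoffs does not depend on the horizon.

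Section 2 fixes the notation and defines the class of maps. Section 3 presents the two methods and their analysis. Section 4 contains examples.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1=(1,\dots,1)^\top$. Products, quotients, inequalities and scalar functions of vectors are taken componentwise. A scalar $c$ in a vector expression stands for $c\mathbf 1$. We write $v^+=\max\{v,0\}$ and $v^-=\max\{-v,0\}$.

**Definition 2.1.** Let $\mathcal M$ be the set of nonsingular square matrices $V$ with $V_{ij}\leqslant0$ for $i\neq j$ and $V\mathbf 1\geqslant0$.

These matrices are nonsingular M-matrices, so they have the following standard properties.

**Proposition 2.1** (see [3, Chapter 6]). *Let $V\in\mathcal M$, let $D$ be a nonnegative diagonal matrix, and put $W=V+D$.*

(I) *$W$ and its principal submatrices belong to $\mathcal M$, and $0\leqslant W^{-1}\leqslant V^{-1}$ entrywise.*

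(II) *Let $I\subset\{1,\dots,n\}$. If $(Wv)_i\geqslant0$ for $i\in I$ and $v_i\geqslant0$ for $i\notin I$, then $v\geqslant0$.*

Part (II) follows from (I), since its hypotheses give $W_{II}v_I\geqslant0$.

For a map $H$ with $V=H'(x)\in\mathcal M$, define the nonnegative quadratic forms

$$\Gamma_i(x,v)=\sum_{j\neq i}|V_{ij}|(v_i-v_j)^2+(V\mathbf 1)_i\,v_i^2. \tag{2.1}$$

Expanding the squares gives

$$\Gamma_i(x,v)=2v_i(Vv)_i-(V(v^2))_i. \tag{2.2}$$

**Definition 2.2.** Let $L>0$. A twice continuously differentiable map $H\colon\mathbb R^n\to\mathbb R^n$ is *order concordant with constant $L$* if $H'(x)\in\mathcal M$ and

$$|v^\top\nabla^2H_i(x)v|\leqslant L\,\Gamma_i(x,v) \tag{2.3}$$

for all $x,v\in\mathbb R^n$ and all $i$.

Condition (2.3) is preserved when maps are added and when equations are multiplied by positive constants. An affine map with matrix in $\mathcal M$ satisfies it for every $L>0$. Thus $L$ places no restriction on the conditioning of the Jacobian. Since the row sums are nonnegative, we also have

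$$H(x+t\mathbf 1)\geqslant H(x)\quad\text{for }t\geqslant0. \tag{2.4}$$

## 3. Componentwise damped Newton methods and their global convergence

We begin with (1.1), where $H$ is order concordant with constant $L$.

**Damped Newton Method (I)**

*Step 0.* Choose $x_0\in\mathbb R^n$ and set $k=0$.

*Step 1.* With $V_k=H'(x_k)$, solve

$$\bigl(V_k+L\operatorname{diag}|H(x_k)|\bigr)d_k=-H(x_k). \tag{3.1}$$

*Step 2.* Set $x_{k+1}=x_k+L^{-1}\ln(1+Ld_k)$, increase $k$ by one, and return to Step 1.

In the notation of [10], we take $\lambda_i=\pm L$ according to the sign of $H_i(x_k)$. System (3.1) has a unique solution by Proposition 2.1. Lemma 3.2 will show that the logarithm is defined whenever $H$ has a zero.

The first lemma turns the local condition (2.3) into two inequalities that hold at any distance.

**Lemma 3.1.** *Let $H$ be order concordant with constant $L$. For all $x,y\in\mathbb R^n$ and $\ell\in\{L,-L\}$,*

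$$H'(x)\bigl(e^{\ell(y-x)}-1\bigr)\leqslant\ell\,e^{\ell(y-x)}\bigl(H(y)-H(x)\bigr). \tag{3.2}$$

*Proof.* Put $c=e^{\ell(y-x)}-1>-1$. The curve $\xi(t)=x+\ell^{-1}\ln(1+tc)$, $t\in[0,1]$, joins $x$ to $y$ and satisfies

$$\ell\xi'=\frac{c}{1+tc},\qquad \xi''=-\ell(\xi')^2.$$

Fix $i$ and let $g(t)=\ell H_i(\xi(t))$. By (2.2) and (2.3),

$$\begin{aligned}
g''&=\ell\,\xi'^\top\nabla^2H_i(\xi)\xi'-\ell^2\bigl(H'(\xi)(\xi')^2\bigr)_i\\
&=\ell\,\xi'^\top\nabla^2H_i(\xi)\xi'+\ell^2\Gamma_i(\xi,\xi')-2\ell\xi_i'g'
\geqslant-\frac{2c_i}{1+tc_i}\,g'.
\end{aligned}$$

Hence $(1+tc_i)g(t)$ is convex on $[0,1]$. Comparing its value at $t=1$ with its tangent at $t=0$ gives

$$(1+c_i)\bigl(g(1)-g(0)\bigr)\geqslant g'(0)=(H'(x)c)_i.$$

This is the $i$th component of (3.2). □

**Lemma 3.2.** *Let $H$ be order concordant with constant $L$ and let $H(x^\star)=0$. For $x\in\mathbb R^n$ put*

$$W=H'(x)+L\operatorname{diag}|H(x)|,\qquad b=LW^{-1}H(x)^-,\qquad \omega=e^{L\|x-x^\star\|}.$$

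*Then the step of Method* (I) *from $x$ is well defined, and the new point $\hat x$ satisfies*

(i) $\|\hat x-x^\star\|\leqslant\|x-x^\star\|$;

(ii) $1-2\omega(\omega-1)b\leqslant e^{L(\hat x-x^\star)}\leqslant\dfrac{\omega^2}{2\omega-1}+2(\omega-1)b$;

(iii) $H(\hat x)^-\leqslant2L(\hat x-x)^+H(x)^-$.

*If only $H(x^\star)\leqslant0$ is assumed, the step is still well defined, and the lower bound in* (ii) *and assertion* (iii) *still hold.*

*Proof.* Write $V=H'(x)$, $h=LH(x)$ and $a=W^{-1}h^+$. Since $W\mathbf 1\geqslant h^++h^-$, we have

$$a\geqslant0,\qquad b\geqslant0,\qquad a+b\leqslant1.$$

Let $d$ be the direction given by (3.1), and set $s=1+Ld=1-a+b$. Put $p=e^{L(x-x^\star)}$, so that $1/\omega\leqslant p\leqslant\omega$. Lemma 3.1 with $y=x^\star$ gives

$$V(p-1)\leqslant ph,\qquad V(1/p-1)\leqslant-h/p.$$

The second inequality needs only $H(x^\star)\leqslant0$. Adding the diagonal term, we get

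$$W(p-1)\leqslant(2p-1)h^+-h^-,\qquad W(1/p-1)\leqslant(2/p-1)h^--h^+.$$

On the right-hand sides we bound $p$ and $1/p$ by $\omega$. Multiplying by $W^{-1}\geqslant0$ then yields

$$p-1\leqslant(2\omega-1)a-b, \tag{3.3}$$

$$1/p-1\leqslant(2\omega-1)b-a. \tag{3.4}$$

(i) The right-hand side of (3.4) equals $\omega(b-a)+(\omega-1)(a+b)$, which is at most $\omega s-1$. Hence $ps\geqslant1/\omega$. In particular $s>0$, the step is well defined, and $e^{L(\hat x-x^\star)}=ps$. In the same way, (3.3) gives $p\leqslant\omega(2-s)$. Therefore $ps\leqslant\omega s(2-s)\leqslant\omega$.

(ii) Inequality (3.4) can be written as $1/p\leqslant s+2(\omega-1)b$. Multiplying by $p$ and using $p\leqslant\omega$ gives the lower bound. Inequality (3.3) can be written as

$$(2\omega-1)s\leqslant2\omega-p+2(\omega-1)b.$$

Multiplying by $p$ and using $p(2\omega-p)\leqslant\omega^2$ and $p\leqslant2\omega-1$ gives the upper bound.

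(iii) By (3.1), $V(s-1)=-h-|h|(s-1)$. Lemma 3.1 with $y=\hat x$ and $\ell=L$ now gives

$$LsH(\hat x)\geqslant sh+V(s-1)=-2(s-1)h^-.$$

Thus $H(\hat x)\geqslant-2(1-1/s)H(x)^-$. The assertion follows from $1-1/s\leqslant\ln s=L(\hat x-x)$. □

**Theorem 3.1.** *Let $H$ be order concordant with constant $L$, let $H(x^\star)=0$, and suppose that $H(x_0)\geqslant0$. Then Method* (I) *is well defined, $x^\star\leqslant x_{k+1}\leqslant x_k$, and*

$$1-e^{-L\|x_{k+1}-x^\star\|}\leqslant\bigl(1-e^{-L\|x_k-x^\star\|}\bigr)^2 \tag{3.5}$$

*for every $k\geqslant0$. With $R=\|x_0-x^\star\|$ and $\varepsilon>0$, we have $\|x_k-x^\star\|\leqslant\varepsilon$ whenever*

$$k\geqslant\frac{LR}{\ln2}+\log_2\ln\Bigl(1+\frac1{L\varepsilon}\Bigr). \tag{3.6}$$

*Proof.* By Lemma 3.2 (iii), $H(x_k)\geqslant0$ for all $k$. Hence $d_k\leqslant0$, and $b=0$ at every step. With $\omega_k=e^{L\|x_k-x^\star\|}$, Lemma 3.2 (ii) gives $x_{k+1}\geqslant x^\star$ and $\omega_{k+1}\leqslant\omega_k^2/(2\omega_k-1)$. The last inequality is equivalent to (3.5). By induction,

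$$1-e^{-L\|x_k-x^\star\|}\leqslant(1-e^{-LR})^{2^k}\leqslant\exp(-2^ke^{-LR}).$$

Under (3.6), the right-hand side is at most $L\varepsilon/(1+L\varepsilon)\leqslant1-e^{-L\varepsilon}$. □

**Remark 3.1.** The theorem shows that every point with $H\geqslant0$ lies above every zero. In particular, the zero is unique. If $H(x_0)\leqslant0$, the theorem can be applied to $-H(-x)$, which is order concordant with the same constant.

**Remark 3.2.** The proof of Lemma 3.1 explains the form of the damping. In the variables $u=e^{Lx}$, every component of the map $u\mapsto uH(L^{-1}\ln u)$ is convex. Where $H\geqslant0$, Method (I) is exactly Newton's method for this map. Inequality (3.2) with $\ell=L$ expresses this convexity and gives monotone convergence. The inequality with $\ell=-L$ gives the rate.

We now remove the sign condition on $H(x_0)$. By Lemma 3.2 (iii), a negative residual can persist only while its own variable keeps increasing. By Lemma 3.2 (i), that variable has limited room to increase.

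**Theorem 3.2.** *Let $H$ be order concordant with constant $L$, let $H(x^\star)=0$, and let $x_0\in\mathbb R^n$ be arbitrary. Put*

$$R=\|x_0-x^\star\|,\qquad \kappa=L\max_{\|x-x^\star\|\leqslant R}\|H'(x)^{-1}H(x_0)^-\|.$$

*Then Method* (I) *is well defined and $\|x_k-x^\star\|$ is nonincreasing. Moreover,*

$$L\|x_{k+j}-x^\star\|\leqslant2^{-2^j}\quad\text{for all }j\geqslant0\text{ and }k\geqslant12LR+\log_2(1+\kappa)+16.$$

*If all row sums of $H'$ are at least $\tau>0$, then $\kappa\leqslant L\|H(x_0)\|/\tau$.*

*Proof.* The first assertion follows from Lemma 3.2 (i). The last follows from $\|H'(x)^{-1}\|\leqslant1/\tau$.

Put $\omega_k=e^{L\|x_k-x^\star\|}$, $Y_k=\omega_k-1$ and

$$\beta_k=\kappa\max_i\prod_{j<k}2L(x_{j+1}-x_j)_i^+.$$

By Lemma 3.2 (iii) and Proposition 2.1 (I), the vector $b$ at step $k$ satisfies $0\leqslant b\leqslant\beta_k$. If the product for an index $i$ is nonzero, then all its factors are positive, and their sum is $2L(x_k-x_0)_i\leqslant4LR$. The arithmetic-geometric mean inequality, together with $L\|x_{k+1}-x_k\|\leqslant2Y_k$, gives for $k\geqslant1$

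$$\beta_k\leqslant\kappa(4LR/k)^k,\qquad \beta_{k+1}\leqslant4Y_k\beta_k. \tag{3.7}$$

Let $k_1=\lceil8LR+\log_2(1+\kappa)+4\rceil$. For $k\geqslant k_1$,

$$\beta_k\leqslant\kappa2^{-k}\leqslant\frac{2^{-8LR}}{16}\leqslant\frac1{16\omega_0^2}.$$

In particular $2\omega_kY_k\beta_k\leqslant1/8$. Lemma 3.2 (ii) then gives

$$e^{L(x_{k+1}-x^\star)}-1\leqslant\frac{Y_k^2}{1+2Y_k}+2Y_k\beta_k,\qquad e^{-L(x_{k+1}-x^\star)}-1\leqslant4\omega_kY_k\beta_k.$$

Consequently,

$$Y_{k+1}\leqslant\frac{Y_k^2}{1+2Y_k}+4\omega_kY_k\beta_k\leqslant\frac34Y_k,\qquad k\geqslant k_1. \tag{3.8}$$

Put $k_2=k_1+\lceil4LR+10\rceil$. Then $Y_{k_2}\leqslant e^{LR}(3/4)^{4LR+10}<1/16$.

Let $t_k=\max\{Y_k,\beta_k\}$. For $k\geqslant k_2$ we have $t_k\leqslant1/16$, so (3.7) and the first inequality in (3.8) give $t_{k+1}\leqslant8t_k^2$. Therefore $8t_{k_2+j}\leqslant2^{-2^j}$. Since $L\|x_k-x^\star\|\leqslant t_k$ and $k_2\leqslant12LR+\log_2(1+\kappa)+16$, the stated bound follows from the monotonicity of the error. □

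The term $LR$ in these bounds cannot be improved by more than a constant factor. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [13]. It is enough to take $L=1$, because $H(Lx)$ has constant $L$ when $H$ has constant $1$.

**Theorem 3.3.** *Let $N\geqslant1$ be an integer and let $B\geqslant3N+3$. There is a dimension $n$ with the following property. Consider any deterministic method that evaluates $H$, $H'$ and $H''$ at $N$ adaptively chosen points of $[-B,B]^n$ and then returns a point $y$. There is an order concordant map $H$ with constant $1$ and zero $x^\star$ such that, for $x_0=(3N+3)\mathbf 1$,*

$$H(x_0)\geqslant0,\qquad \|x_0-x^\star\|\leqslant6N+6,\qquad \|y-x^\star\|>2.$$

*Proof.* Choose an even integer $m>2(N+1)B^2$ and put $n=(N+1)m$. Split $x$ into blocks $x^1,\dots,x^{N+1}\in\mathbb R^m$, and write $\langle u,v\rangle=u^\top v/m$.

Define $\phi\in C^2(\mathbb R)$ by $\phi(t)=0$ for $t\leqslant1$ and $\phi'(t)=1-1/\cosh(t-1)$ for $t\geqslant1$. Then

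$$0\leqslant\phi'<1,\qquad 0\leqslant\phi''\leqslant1-\phi',\qquad t-3\leqslant\phi(t)\leqslant t\quad(t\geqslant0).$$

Given $\sigma^1,\dots,\sigma^{N+1}\in\{-1,1\}^m$, each with entries summing to zero, set

$$\begin{aligned}
H^1(x)&=x^1-(3N+3)\sigma^1,\\
H^{l+1}(x)&=x^{l+1}-\langle\mathbf 1,x^l\rangle\mathbf 1-\phi(\langle\sigma^l,x^l\rangle)\,\sigma^{l+1},\qquad l=1,\dots,N.
\end{aligned}$$

The Jacobian is lower triangular with unit diagonal, and its row sums are $1$ or $0$. In a row $i$ of block $l+1$, the nonzero off-diagonal entries lie in block $l$ and have the form $-(1\pm\phi')/m$. Thus $H'(x)\in\mathcal M$. For such a row, the Cauchy-Schwarz inequality and $\langle\sigma^l,\mathbf 1\rangle=0$ give

$$\Gamma_i(x,v)\geqslant\frac{1-\phi'}m\sum_{j=1}^m(v_j^l-v_i)^2\geqslant(1-\phi')\langle\sigma^l,v^l\rangle^2\geqslant|v^\top\nabla^2H_i(x)v|.$$

So $H$ is order concordant with constant $1$, and $H(x_0)\geqslant0$. Its zero has blocks $c_l\sigma^l$, where $c_1=3N+3$ and $c_{l+1}=\phi(c_l)$. Hence $3\leqslant c_l\leqslant3N+3$ for all $l$. In particular, $x^\star\in[-B,B]^n$ and $\|x_0-x^\star\|\leqslant6N+6$.

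Projection onto the box does not increase the distance to $x^\star$, so we may assume that the output lies in the box. Denote the evaluation points by $y_1,\dots,y_N$ and the output by $y_{N+1}$. We choose $\sigma^l$ after $y_1,\dots,y_l$ are known, in such a way that

$$|\langle\sigma^l,y_k^l\rangle|<1\quad\text{for all }k\leqslant l. \tag{3.9}$$

To see that this is possible, take independent uniform signs $\sigma_{2j-1}$ and put $\sigma_{2j}=-\sigma_{2j-1}$. The expected value of $\sum_{k\leqslant l}\langle\sigma,y_k^l\rangle^2$ is at most $2(N+1)B^2/m<1$.

For all later choices that obey (3.9), the term containing $\phi$ in $H^{l+1}$ vanishes near $y_k$ whenever $l\geqslant k$. The answer at $y_k$ therefore depends only on $\sigma^1,\dots,\sigma^k$. This answer and the earlier ones determine $y_{k+1}$, so the construction is consistent. Finally,

$$\|y_{N+1}-x^\star\|\geqslant c_{N+1}-\langle\sigma^{N+1},y_{N+1}^{N+1}\rangle>2.\qquad\square$$

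We turn to the nonsmooth problems. For (1.2), let the sets $J_i$ be finite and put $H_i=\max_{j\in J_i}H_{ij}$. A *selection* is a map $F=(H_{1j_1},\dots,H_{nj_n})^\top$ with $j_i\in J_i$. It is *active* at $x$ if $F(x)=H(x)$. In Method (I) we now take $V_k=F'(x_k)$ for any selection $F$ that is active at $x_k$. These matrices form the differential $\partial_\star H(x_k)$ of Gao [12].

**Theorem 3.4.** *Suppose that every selection in* (1.2) *is order concordant with constant $L$, that $H(x^\star)=0$, and that $H(x_0)\geqslant0$. Then Method* (I) *is well defined, $x_k$ decreases to $x^\star$, and* (3.5) *holds for all sufficiently large $k$.*

*Proof.* Suppose that $H(x_k)\geqslant0$, and let $F$ be the selection used at $x_k$. Then $F(x_k)\geqslant0\geqslant F(x^\star)$. Applying the last assertion of Lemma 3.2 to $F$, we find that the step is well defined and

$$x^\star\leqslant x_{k+1}\leqslant x_k,\qquad H(x_{k+1})\geqslant F(x_{k+1})\geqslant0.$$

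As in Remark 3.1, this also shows that $H$ has only one zero.

The sequence $\{x_k\}$ converges, so $d_k\to0$. The matrices in (3.1) are bounded, and hence $H(x_k)\to0$. Thus $x_k\to x^\star$. By continuity, every selection that is active at $x_k$ is also active at $x^\star$ once $k$ is large. Theorem 3.1, applied to that selection, gives (3.5). □

Theorem 3.4 does not bound the length of the initial phase. For (1.3) we can give a global bound. Let $f$ be order concordant with constant $L$, and suppose that $M\colon\mathbb R^n\to\mathbb R^n$ satisfies, for some $\theta\in[0,1)$,

$$x\leqslant y+t\mathbf 1,\ t\geqslant0\quad\Longrightarrow\quad M(x)\leqslant M(y)+\theta t\mathbf 1. \tag{3.10}$$

No differentiability of $M$ is required. For example, each $M_i$ may be built from maxima and minima of affine functions whose linear coefficients are nonnegative and sum to at most $\theta$. We call $x$ *feasible* if $f(x)\geqslant0$ and $x\geqslant M(x)$.

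The next method treats nearly active components separately, as projected Newton methods do [4]. It holds them fixed and chooses the damping so that no other component can cross the obstacle.

**Damped Newton Method (II)**

*Step 0.* Choose a feasible $x_0$ and numbers $r_0>\varepsilon>0$. Set $k=0$.

*Step 1.* If $r_k\leqslant\varepsilon$, stop. Otherwise put

$$t_k=\frac12\min\Bigl\{\frac1L,(1-\theta)r_k\Bigr\},\qquad \lambda_k=\frac L{1-e^{-Lt_k}},\qquad I_k=\{i\colon(x_k-M(x_k))_i>t_k\}.$$

*Step 2.* Find $d_k$ with $(d_k)_i=0$ for $i\notin I_k$ and

$$\bigl((f'(x_k)+\lambda_k\operatorname{diag}f(x_k))d_k\bigr)_i=-f_i(x_k),\qquad i\in I_k.$$

*Step 3.* Set $x_{k+1}=x_k+L^{-1}\ln(1+Ld_k)$ and $r_{k+1}=r_k-t_k/4$. Increase $k$ by one and return to Step 1.

**Lemma 3.3.** *Let $f$ be order concordant, let* (3.10) *hold, and let $x^\star$ solve* (1.3). *Then every feasible $x$ satisfies $x\geqslant x^\star$.*

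*Proof.* Put $t=\|(x^\star-x)^+\|$, $y=x+\theta t\mathbf 1$ and $q=e^{L(x^\star-y)}$. By (2.4), $f(y)\geqslant0$.

If $f_i(x^\star)=0$, then Lemma 3.1 at the point $x^\star$ with $\ell=-L$ gives $(f'(x^\star)(q-1))_i\leqslant0$. For every other index,

$$x_i^\star=M_i(x^\star)\leqslant M_i(x)+\theta t\leqslant y_i,$$

so $q_i\leqslant1$. Proposition 2.1 (II) yields $q\leqslant1$. Thus $t\leqslant\theta t$, and $t=0$. □

**Theorem 3.5.** *Let $f$ be order concordant with constant $L$, let* (3.10) *hold, and let $x^\star$ solve* (1.3). *Suppose that $x_0$ is feasible and $r_0\geqslant\|x_0-x^\star\|$. Then Method* (II) *is well defined, its iterates are feasible, and $0\leqslant x_k-x^\star\leqslant r_k$. It stops with $\|x_k-x^\star\|\leqslant\varepsilon$ after at most*

$$8Lr_0+\frac8{1-\theta}\ln\frac{r_0}\varepsilon+1$$

*iterations. For the NCP one may take $\theta=0$ and any $r_0\geqslant\|x_0\|$ with $r_0>\varepsilon$.*

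*Proof.* We use induction and omit the index $k$. Suppose that $x$ is feasible and $x-x^\star\leqslant r$. Write $V=f'(x)$ and $W=V+\lambda\operatorname{diag}f(x)$, and let $\hat x$ be the next iterate.

Since $W\mathbf 1\geqslant\lambda f(x)$, Proposition 2.1 (II) gives $-1/\lambda\leqslant d\leqslant0$. Hence $e^{-Lt}\leqslant1+Ld\leqslant1$. The step is therefore well defined, and

$$x-t\leqslant\hat x\leqslant x+d\leqslant x. \tag{3.11}$$

*Feasibility.* By (3.10), $M(\hat x)\leqslant M(x)$. The components outside $I$ do not move, and those in $I$ move by at most $t$. Thus $\hat x\geqslant M(\hat x)$. Lemma 3.1 with $\ell=L$ gives

$$(1+Ld)f(\hat x)\geqslant f(x)+Lf(x)d+Vd.$$

For $i\in I$, the right-hand side equals $(L-\lambda)f_i(x)d_i\geqslant0$. For $i\notin I$, it is nonnegative because $d_i=0$ and $(Vd)_i\geqslant0$. So $\hat x$ is feasible, and $\hat x\geqslant x^\star$ by Lemma 3.3.

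*Error bound.* Put $y=x^\star+(r-t)\mathbf 1$ and $p=e^{L(x-y)}$. Then $p\leqslant e^{Lt}<2$, and $f(y)\geqslant0$ by (2.4). Lemma 3.1 with $\ell=-L$ gives $V(p-1)\leqslant Lpf(x)$. Therefore

$$W(p-1)\leqslant\bigl(Le^{Lt}+\lambda(e^{Lt}-1)\bigr)f(x)=2Le^{Lt}f(x)\leqslant4Lf(x).$$

For $i\notin I$, condition (3.10) and $2t\leqslant(1-\theta)r$ give

$$x_i\leqslant M_i(x)+t\leqslant M_i(x^\star)+\theta r+t\leqslant y_i,$$

so $p_i\leqslant1$. We can now apply Proposition 2.1 (II) to the vector $-4Ld-(p-1)$, and obtain

$$-d\geqslant\frac{p-1}{4L}\geqslant\frac{x-y}4.$$

By (3.11), $\hat x-y\leqslant\frac34(x-y)\leqslant\frac34t$. That is, $\hat x-x^\star\leqslant r-t/4$, which completes the induction.

*Iteration count.* Each step either subtracts $1/(8L)$ from $r_k$ or multiplies $r_k$ by $1-(1-\theta)/8$. Since $r_k$ stays positive, there are at most $8Lr_0$ steps of the first kind. There are at most $8(1-\theta)^{-1}\ln(r_0/\varepsilon)+1$ steps of the second kind. For the NCP, Lemma 3.3 gives $0\leqslant x^\star\leqslant x_0$, so $\|x_0-x^\star\|\leqslant\|x_0\|$. □

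## 4. Examples

The examples in this section are analytic. In each of them we verify (2.3) and identify the constant $L$.

**Example 4.1.** For $n=1$, order concordance means $H'>0$ and $|H''|\leqslant LH'$.

Let $H(x)=e^{Lx}-1$ and $x_0>0$. For Method (I), the numbers $\omega_k=e^{Lx_k}$ satisfy $\omega_{k+1}=\omega_k^2/(2\omega_k-1)$. Thus (3.5) holds with equality at every step.

The function $H(x)=\tanh x$ is order concordant with $L=2$. The undamped Newton iteration $x_{k+1}=x_k-\frac12\sinh2x_k$ diverges when $|x_0|\geqslant2$. By Theorem 3.2, Method (I) converges from every point.

**Example 4.2.** Consider a zero-sum stochastic game with states $1,\dots,n$ and finite action sets. In state $i$ the players simultaneously choose actions $a$ and $b$. The first player receives $r_{iab}$, and play moves to $j\in\{0,1,\dots,n\}$ with probability $P_{iabj}$. State $0$ ends the game.

Let $\bar\pi_i$ and $\bar\varrho_i$ be reference mixed strategies with full support. We assume that the game stops almost surely, from every state, under these strategies. For a temperature $\mu>0$, the entropy-regularized value solves $H(x)=x-T(x)=0$, where

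$$T_i(x)=\max_\pi\min_\varrho\bigl\{\pi^\top Q\varrho-\mu\operatorname{KL}(\pi\,\|\,\bar\pi_i)+\mu\operatorname{KL}(\varrho\,\|\,\bar\varrho_i)\bigr\},\qquad Q_{ab}=r_{iab}+\sum_{j=1}^nP_{iabj}x_j.$$

Here $\operatorname{KL}$ denotes relative entropy. In general $T_i$ is neither convex nor concave.

**Proposition 4.1.** *The map $H=x-T(x)$ is order concordant with constant $1/\mu$.*

*Proof.* Fix $i$. The saddle point $(\pi,\varrho)$ is unique and has full support. It is characterized by the condition that the vectors

$$Q\varrho-\mu\ln(\pi/\bar\pi_i)\quad\text{and}\quad Q^\top\pi+\mu\ln(\varrho/\bar\varrho_i)$$

are multiples of $\mathbf 1$.

Linearize these conditions in a direction $v\in\mathbb R^n$. Write $U_{ab}=\sum_{j\geqslant1}P_{iabj}v_j$, and let $\dot\pi$, $\dot\varrho$ be the variations of the strategies, each with entries summing to zero. Take the inner product of the first linearized condition with $\dot\pi$ and of the second with $\dot\varrho$, and subtract. The terms $\dot\pi^\top Q\dot\varrho$ cancel, leaving

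$$\mu S^2=\dot\pi^\top U\varrho-\pi^\top U\dot\varrho,\qquad S=\Bigl(\sum_a\frac{\dot\pi_a^2}{\pi_a}+\sum_b\frac{\dot\varrho_b^2}{\varrho_b}\Bigr)^{1/2}. \tag{4.1}$$

For $v=0$ this forces $S=0$. By the implicit function theorem, the saddle point is a smooth function of $x$. The envelope theorem then gives

$$T_i'(x)v=\pi^\top U\varrho,\qquad v^\top\nabla^2T_i(x)v=\dot\pi^\top U\varrho+\pi^\top U\dot\varrho.$$

Thus $T'(x)$ is the transition matrix of the play under strategies with full support. It has the same positive transitions, including those to state $0$, as the reference play. Hence $H'(x)\in\mathcal M$.

Now draw $a\sim\pi$ and $b\sim\varrho$ independently, and let $j$ be the resulting next state. With $v_0=0$, formula (2.1) reads $\Gamma_i(x,v)=\mathbb E(v_j-v_i)^2$. The random variables $\dot\pi_a/\pi_a$ and $\dot\varrho_b/\varrho_b$ are independent and have mean zero. By the Cauchy-Schwarz inequality,

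$$|\dot\pi^\top U\varrho\pm\pi^\top U\dot\varrho|=\Bigl|\mathbb E\Bigl[\Bigl(\frac{\dot\pi_a}{\pi_a}\pm\frac{\dot\varrho_b}{\varrho_b}\Bigr)(v_j-v_i)\Bigr]\Bigr|\leqslant S\,\Gamma_i(x,v)^{1/2}.$$

With the minus sign, this and (4.1) give $S\leqslant\Gamma_i(x,v)^{1/2}/\mu$. The plus sign then gives (2.3). □

Suppose that payoffs are made only at termination and lie in $[0,1]$, that is, $0\leqslant r_{iab}\leqslant P_{iab0}$. Letting one player use the reference strategy shows that $T(0)\geqslant0$ and $T(\mathbf 1)\leqslant\mathbf 1$. Since $T$ preserves order, it has a fixed point $x^\star\in[0,1]^n$. By Theorem 3.1, Method (I) started at $x_0=\mathbf 1$ has error at most $\varepsilon$ whenever

$$k\geqslant\frac1{\mu\ln2}+\log_2\ln\Bigl(1+\frac\mu\varepsilon\Bigr).$$

This bound is independent of the numbers of states and actions, the transition probabilities, and the expected duration of the game. Each iteration solves one regularized matrix game per state and one linear system.

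For arbitrary payoffs and starting points, suppose that all $P_{iab0}\geqslant1-\gamma$ with $\gamma<1$. Then Theorem 3.2 applies with $\kappa\leqslant2R/(\mu(1-\gamma))$. For a given $R$, the discount factor enters only through a logarithm. Both bounds grow like $1/\mu$, so they do not give a polynomial-time method for unregularized games.

**Example 4.3.** Consider the viscous Hamilton-Jacobi equation

$$\tau u-\nu\Delta u+G(\xi,\nabla u)=0$$

on a torus of any dimension, where $\tau,\nu>0$. Central differences on a grid $\{\xi_i\}$ with mesh size $h$ give

$$H_i(x)=\tau x_i-\nu(\Delta_hx)_i+G(\xi_i,(\nabla_hx)_i).$$

Suppose that $G(\xi,q)$ is $C^2$ in $q$, that its Hessian in $q$ has spectral norm at most $K>0$, and that $|\partial G/\partial q_l|\leqslant\nu/h$ for all $l$. Convexity of $G$ is not assumed.

The row sums of $H'$ equal $\tau$, and the entry for each grid neighbour $j\sim i$ is at most $-\nu/(2h^2)$. Hence

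$$|v^\top\nabla^2H_i(x)v|\leqslant K\|(\nabla_hv)_i\|_2^2\leqslant\frac K{2h^2}\sum_{j\sim i}(v_j-v_i)^2\leqslant\frac K\nu\,\Gamma_i(x,v).$$

So $H$ is order concordant with $L=K/\nu$.

Put $C=\sup_\xi|G(\xi,0)|/\tau$, and assume it is finite. Since $\|H'(x)^{-1}\|\leqslant1/\tau$, Hadamard's theorem [15, Section 5.3] gives a zero with $\|x^\star\|\leqslant C$. Also $H(C\mathbf 1)\geqslant0$. Theorem 3.1 therefore applies with $LR\leqslant2KC/\nu$, independently of the mesh size and the space dimension.

The obstacle problem $\min\{H(x),x\}=0$ has the feasible point $C\mathbf 1$. If $x^\star$ solves it and $\varepsilon<C$, Method (II) approximates $x^\star$ within $\varepsilon$ using at most $8KC/\nu+8\ln(C/\varepsilon)+1$ linear systems.

## Conclusion

For order concordant maps, the damping term $\operatorname{diag}(\lambda_iH_i(x))$ arises from a change of variables that makes the equations convex, and the natural parameter is $|\lambda_i|=L$. With this choice and a logarithmic update, the method converges from every point whenever a solution exists. From a point with nonnegative residual, its error bound is sharp and depends only on $L$ and the initial distance. A variant gives a dimension-free linear rate for nonlinear complementarity problems.

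We have not treated inexact solution of the linear systems, and we make no claim about the normal-equation form of the damping. We also do not know whether the term $\log_2(1+\kappa)$ in Theorem 3.2 can be replaced by one of order $\log\log\kappa$.
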